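\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\indist{\rightsquigarrow}
\def\ind{\perp\!\!\!\perp}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{\bf A Short Proof of Weak Convergence for Bounds Indexed by the Proportion of Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

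\begin{document}
\maketitle

\begin{abstract}
When only a fraction of the units in an observational study is confounded, the average treatment effect can be bounded in terms of that fraction. Bonvini and Kennedy derived the sharp bounds and proved that their cross-fitted estimators, viewed as curves, have a Gaussian process limit. Their proof relies on bracketing entropy. In this paper, we give a short proof from one application of Doob's inequality to a sorted sample. An exact cancellation first removes one of the two estimated scores. A single fourth-moment bound then controls both the effect of estimating the threshold and the tightness of the limiting process. No entropy bound, chaining argument or Donsker theorem is used. The proof also weakens one hypothesis, an envelope condition that can fail even when the nuisance functions are known. For completeness, we derive the sharp bounds directly as well.
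\end{abstract}

\section{Introduction}
Causal conclusions drawn from observational data usually rest on the premise that every confounder has been measured. The data cannot confirm this premise, so it is natural to ask how badly it must fail for the conclusions to change. Many sensitivity analyses, such as that of \cite{rosenbaum1987}, limit how strongly any unit can be confounded. \cite{bk2022} limit instead the proportion $\epsilon$ of units that are confounded at all, in the spirit of the contamination models of \cite{horowitz1995}. Their approach has since been carried over to marginal structural models \citep{bonvini2022msm} and, for binary outcomes, to less restricted mixtures \citep{duarte2026}.

Theorem 1 of \cite{bk2022} expresses sharp bounds on the average treatment effect (ATE) through tail averages of a function $g$ of the covariates. Their main convergence result, Theorem 2, states that the standardized error of a cross-fitted estimator of the bound converges to a Gaussian process indexed by $\epsilon$. The only proof of it that we know is the original one, which adapts an argument of \cite{kennedy2019}. It combines the entropy bound for monotone functions, the stability of bracketing numbers under sums and products, the bracketing central limit theorem, and a bracketing maximal inequality with a shrinking random envelope; see \cite{vdvw1996} for these tools.

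Similar tail functionals appear elsewhere. \citet[Theorem 4.2]{kallus2022} and \citet[Theorem 1]{levis2024} establish asymptotic normality of debiased estimators at a fixed quantile level. \cite{feng2024} obtain process limits for constrained allocation problems by Hadamard differentiation, under smoothness conditions on the regression functions and the covariate density.

In this paper, we reprove the convergence theorem without any of the entropy tools. Beyond elementary probability, we use only Doob's maximal inequality and the equicontinuity criterion for weak convergence. The whole argument is in Appendix \ref{app:main}. Our Theorems \ref{thm:bounds} and \ref{thm:main} are numbered as in \cite{bk2022}.

\subsection{Motivation}
Three observations shorten the proof. First, the estimator involves two estimated scores whose sum does not depend on the nuisance functions, so only one needs to be analyzed. Second, changing $\epsilon$ only moves a threshold. If we condition on the covariates and sort the units, a thresholded sum of residuals becomes a martingale, and Doob's inequality bounds it at all thresholds at once. Third, this bound is the same however the units are sorted. Within a narrow window of values of $g$, it therefore applies to the true and to the estimated ranking alike. The estimate that gives tightness then also disposes of the units placed on the wrong side of the threshold.

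Several ingredients are borrowed. Conditioning and sorting is the classical device for induced order statistics \citep{bhattacharya1974, sen1976}, and the resulting sums are the marked empirical processes of \cite{stute1997}. The closest use in causal inference that we know is by \cite{li2023}, who build uniform bands for sorted treatment effects in randomized experiments. Proving tightness from fourth moments over a grid is also classical \citep{billingsley1968}. Our use of the margin condition follows \cite{audibert2007} and \cite{kennedy2020}. From \cite{bk2022} we keep the product form of the bias, and the use of the quantile equation to cancel the first-order effect of the estimated threshold.

\section{The Sensitivity Model}
The data are $n$ independent copies of $\Ob=(\Xb,A,Y)\sim\Pb$, where $\Xb$ holds the covariates, $A\in\{0,1\}$ is the treatment and $Y\in[y_{\min},y_{\max}]$ is a bounded outcome. The target is $\psi=\E(Y^1-Y^0)$, where $Y^0,Y^1$ are the potential outcomes. Suppressing the argument $\Xb$, write
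\[
\pi_a=\Pb(A=a\mid\Xb),\qquad \mu_a=\E(Y\mid A=a,\Xb),\qquad \etab=(\pi_0,\pi_1,\mu_0,\mu_1).
\]

\begin{assumption}[Consistency]\label{as:cons}
$Y=Y^A$.
\end{assumption}
\begin{assumption}[Positivity]\label{as:pos}
For some $c>0$, $c\le\pi_1\le1-c$ almost surely.
\end{assumption}

In the $X$-mixture model, a latent $S\in\{0,1\}$ satisfies, for $a=0,1$,
\begin{equation}\label{eq:model}
\Pb(S=0)=\epsilon,\qquad A\ind Y^a\mid\Xb,S=1,\qquad S\ind(A,Y)\mid\Xb .
\end{equation}
The units with $S=0$ are restricted only through $\lambda_a=\E(Y^a\mid A=1-a,\Xb,S=0)$: for a chosen $\delta\in[0,1]$,
\begin{equation}\label{eq:delta}
L_a\equiv\delta(y_{\min}-\mu_a)\le\lambda_a-\mu_a\le\delta(y_{\max}-\mu_a)\equiv U_a .
\end{equation}
Let $\theta=\E(\mu_1-\mu_0)$, $\rho=\delta(y_{\max}-y_{\min})$ and $g=\pi_0U_1-\pi_1L_0\in[0,\rho]$. Denote the distribution function of $g$ by $G$, and a $p$-quantile by $q_p\in[0,\rho]$.

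\begin{theorem}[Sharp bounds]\label{thm:bounds}
Under Assumptions \ref{as:cons} and \ref{as:pos} and the model \eqref{eq:model}--\eqref{eq:delta}, the sharp bounds on $\psi$ are
\[
\psi_l(\epsilon)=\theta+\epsilon q_\epsilon-\E(q_\epsilon-g)_+-\epsilon\rho,\qquad
\psi_u(\epsilon)=\theta+\epsilon q_{1-\epsilon}+\E(g-q_{1-\epsilon})_+ .
\]
If $g$ has no atom at these quantiles, then
\[
\psi_l(\epsilon)=\theta+\E[g\one\{g\le q_\epsilon\}]-\epsilon\rho,\qquad
\psi_u(\epsilon)=\theta+\E[g\one\{g>q_{1-\epsilon}\}].
\]
\end{theorem}

The second pair of formulas is the one in \cite{bk2022}. The first pair, in the form used for conditional value-at-risk by \cite{rockafellar2002}, also accounts for ties. Appendix \ref{app:bounds} gives a direct proof by the usual Neyman--Pearson argument, for which we claim no novelty.

\section{Estimation \& Inference}
\subsection{The Estimator}
As in the original convergence theorem, from now on $Y\in[0,1]$ and $\delta=1$. Thus $g=\pi_0(1-\mu_1)+\pi_1\mu_0\in[0,1]$. The parameter $\epsilon$ ranges over an interval $\Ec\subseteq[0,1]$. The two scores are
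\begin{align*}
\nu&=\frac{(2A-1)(Y-\mu_A)}{\pi_A}+\mu_1-\mu_0,\\
\tau&=\frac{\pi_{1-A}}{\pi_A}(1-2A)(Y-\mu_A)+A\mu_0+(1-A)(1-\mu_1).
\end{align*}
They are bounded, with $\E(\nu\mid\Xb)=\mu_1-\mu_0$ and $\E(\tau\mid\Xb)=g$. Put $\varphi_u(\etab,t)=\nu+\one\{g>t\}\tau$, so that $\psi_u(\epsilon)=\E\varphi_u(\etab,q_{1-\epsilon})$ when $G$ is continuous.

The sample, with empirical measure $\Pn$, is divided into a fixed number $B$ of folds of size $N=n/B$, with empirical measures $\Pn^k$. The estimate $\wh\etab_{-k}$, in which $\wh\pi_0=1-\wh\pi_1$, is trained on the data outside fold $k$. Substituting it for $\etab$ gives $\wh g_{-k}$, $\wh\nu_{-k}$ and $\wh\tau_{-k}$. The thresholds $\wh q_{1-\epsilon,-k}$ are empirical quantiles within fold $k$, in the sense that
\begin{equation}\label{eq:quantile}
\sup_{\epsilon\in\Ec}\big|\Pn^k\one\{\wh g_{-k}>\wh q_{1-\epsilon,-k}\}-\epsilon\big|=o_\Pb(n^{-1/2}).
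\end{equation}
The estimator of \cite{bk2022} is
\[
\wh\psi_u(\epsilon)=\frac1B\sum_{k=1}^B\Pn^k\varphi_u(\wh\etab_{-k},\wh q_{1-\epsilon,-k}).
\]

Our starting point is a cancellation. Since $1/\pi_A-\pi_{1-A}/\pi_A=1$,
\begin{equation}\label{eq:cancel}
\nu+\tau=AY+(1-A)(1-Y)\equiv W,\qquad\text{and so}\qquad
\varphi_u(\etab,t)=W-\one\{g\le t\}\tau .
\end{equation}
This is an algebraic identity, so it holds with the same $W$ for estimated nuisance functions. The mean of $W$ is the worst-case upper bound of \cite{manski1990}, and the second term is the improvement due to the unconfounded units.

\subsection{Establishing Weak Convergence}
\begin{assumption}[Margin Condition]\label{as:margin}
$G$ is continuous, and there are $C,\alpha>0$ such that $\Pb(|g-q_{1-\epsilon}|\le t)\le Ct^\alpha$ for all $t>0$ and $\epsilon\in\Ec$.
\end{assumption}

We now drop the fold index; conditions on estimates are imposed on every fold. The $L_2(\Pb)$ and $L_\infty(\Pb)$ norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are computed over a new observation, with all estimates held fixed. Define
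\begin{align*}
\phi_\epsilon&=\varphi_u(\etab,q_{1-\epsilon})-\psi_u(\epsilon)-q_{1-\epsilon}[\one\{g>q_{1-\epsilon}\}-\epsilon],\\
D_\epsilon&=\varphi_u(\wh\etab,\wh q_{1-\epsilon})-\varphi_u(\etab,q_{1-\epsilon})-q_{1-\epsilon}[\one\{\wh g>\wh q_{1-\epsilon}\}-\one\{g>q_{1-\epsilon}\}],\\
\Delta&=\|\wh g-g\|_\infty+\sup_{\epsilon\in\Ec}|\wh q_{1-\epsilon}-q_{1-\epsilon}| .
\end{align*}
Let $\sigma_u^2(\epsilon)=\E\phi_\epsilon^2$. Its estimator $\wh\sigma_u^2(\epsilon)$ is the cross-fitted sample mean of $\phi_\epsilon^2$, with estimates in place of $\etab$, $q_{1-\epsilon}$ and $\psi_u(\epsilon)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cons}--\ref{as:margin} hold, with $\inf_{\Ec}\sigma_u>0$, and suppose that:
\begin{enumerate}
\item $c\le\wh\pi_1\le1-c$ almost surely, for some $c>0$.
\item $\sup_{\epsilon\in\Ec}|\wh\sigma_u(\epsilon)/\sigma_u(\epsilon)-1|=o_\Pb(1)$.
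\item $\sup_{\epsilon\in\Ec}\|D_\epsilon\|=o_\Pb(1)$.
\item $\Delta^{1+\alpha}=o_\Pb(n^{-1/2})$.
\item $\|\wh\pi_1-\pi_1\|\max_a\|\wh\mu_a-\mu_a\|=o_\Pb(n^{-1/2})$.
\end{enumerate}
Then
\begin{equation}\label{eq:linear}
\sup_{\epsilon\in\Ec}\big|\wh\psi_u(\epsilon)-\psi_u(\epsilon)-\Pn\phi_\epsilon\big|=o_\Pb(n^{-1/2}),
\end{equation}
and $\sqrt n(\wh\psi_u-\psi_u)/\wh\sigma_u\indist\Gb$ in $\ell^\infty(\Ec)$, where $\Gb$ is the centered Gaussian process with covariance $\E(\phi_{\epsilon_1}\phi_{\epsilon_2})/\{\sigma_u(\epsilon_1)\sigma_u(\epsilon_2)\}$.
\end{theorem}

This contains Theorem 2 of \cite{bk2022}. The following remarks account for the differences in wording.

\begin{remark}\label{rem:envelope}
Conditions 1, 2, 4 and 5 are unchanged, and Assumption \ref{as:margin} is part of the original margin condition. The original condition 3 is the stronger requirement
\begin{equation}\label{eq:envelope}
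\Big\|\sup_{\epsilon\in\Ec}|D_\epsilon|\Big\|=o_\Pb(1).
\end{equation}
Given the other hypotheses, our version holds whenever $\wh\pi_1$, $\wh\mu_0$ and $\wh\mu_1$ are $L_2$-consistent. Indeed, \eqref{eq:split} and \eqref{eq:flip} below give $\|D_\epsilon\|\lesssim\|\wh\tau-\tau\|+\Delta^{\alpha/2}$, and positivity gives $|\wh\tau-\tau|\lesssim|\wh\pi_1-\pi_1|+\sum_a|\wh\mu_a-\mu_a|$. Here and below, $\lesssim$ hides constants depending only on $c$ and $C$.
\end{remark}

\begin{remark}
We have made explicit two conventions on which the original proof also relies. One is that the error in \eqref{eq:quantile} and the margin constant are uniform in $\epsilon$. The other is that $1/\sigma_u$ is bounded. The latter costs no generality: Appendix \ref{app:variance} shows that it holds whenever $\Gb$ exists as a random element of $\ell^\infty(\Ec)$.
\end{remark}

\section{An Illustration}
The position of the supremum in condition 3 matters, even with known nuisance functions. Let $\wh\etab=\etab$, let $\Ec$ have positive length, and suppose $\mathrm{var}(Y\mid A,\Xb)>0$ almost surely. Let $g$ be supported on an interval, on which its density is bounded above and away from zero. Take for $\wh q_p$ the order statistic of rank $\max(1,\lceil Np\rceil)$ in the fold. Then Assumption \ref{as:margin} holds with $\alpha=1$, the error in \eqref{eq:quantile} is at most $1/N$, and $\Delta=O_\Pb(n^{-1/2})$. Condition 3 holds by Remark \ref{rem:envelope}.

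Yet \eqref{eq:envelope} fails. In this example,
\[
D_\epsilon=[\one\{g>\wh q_{1-\epsilon}\}-\one\{g>q_{1-\epsilon}\}](\tau-q_{1-\epsilon}).
\]
Fix $\xb$ such that $e=1-G\{g(\xb)\}$ is interior to $\Ec$ and is not a multiple of $1/N$. As $\epsilon$ crosses $e$, the second indicator changes value and the first does not. They therefore disagree for some $\epsilon$ arbitrarily close to $e$, where $q_{1-\epsilon}$ is arbitrarily close to $g(\xb)$. Consequently
\[
\Big\|\sup_{\epsilon\in\Ec}|D_\epsilon|\Big\|\ge\big\|(\tau-g)\one\{1-G(g)\in\Ec\}\big\|>0,
\]
and this lower bound does not depend on $n$.

\section{Discussion}
Because the sets selected by the estimator are nested, the supremum over $\epsilon$ is a maximum of partial sums. Doob's inequality bounds this maximum by a moment of the last sum alone. That is why the proof needs neither a small envelope nor a bound on the fitted outcome regressions, and why the thresholds may depend on the evaluation fold in any way compatible with the hypotheses.

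We have kept the supremum-norm rate in condition 4, which confines the misclassified units to a narrow window. We have also not revisited the multiplier bootstrap or the one-number robustness summary, which \cite{bk2022} develop from their convergence theorem.

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.

\bibitem[Bhattacharya(1974)]{bhattacharya1974}
P. K. Bhattacharya. Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics}, 2:1034--1039, 1974.

\bibitem[Billingsley(1968)]{billingsley1968}
P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem[Bonvini and Kennedy(2022)]{bk2022}
M. Bonvini and E. H. Kennedy. Sensitivity analysis via the proportion of unmeasured confounding. \emph{Journal of the American Statistical Association}, 117:1540--1550, 2022. arXiv:1912.02793.

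\bibitem[Bonvini et al.(2022)]{bonvini2022msm}
M. Bonvini, E. H. Kennedy, V. Ventura, and L. Wasserman. Sensitivity analysis for marginal structural models. arXiv:2210.04681, 2022.

\bibitem[Doob(1953)]{doob1953}
J. L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem[Duarte(2026)]{duarte2026}
G. Duarte. A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239, 2026.

\bibitem[Feng et al.(2024)]{feng2024}
K. Feng, H. Hong, and D. Nekipelov. Statistical inference of optimal allocations I: Regularities and their implications. arXiv:2403.18248, 2024.

\bibitem[Horowitz and Manski(1995)]{horowitz1995}
J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63:281--302, 1995.

\bibitem[Kallus(2022)]{kallus2022}
N. Kallus. Treatment effect risk: Bounds and inference. arXiv:2201.05893, 2022.

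\bibitem[Kennedy(2019)]{kennedy2019}
E. H. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association}, 114:645--656, 2019.

\bibitem[Kennedy et al.(2020)]{kennedy2020}
E. H. Kennedy, S. Balakrishnan, and M. G'Sell. Sharp instruments for classifying compliers and generalizing causal effects. \emph{Annals of Statistics}, 48:2008--2030, 2020.

\bibitem[Levis et al.(2024)]{levis2024}
A. W. Levis, E. Ben-Michael, and E. H. Kennedy. Intervention effects based on potential benefit. arXiv:2405.08727, 2024.

\bibitem[Li and Imai(2023)]{li2023}
M. L. Li and K. Imai. Statistical performance guarantee for subgroup identification with generic machine learning. arXiv:2310.07973, 2023; revised 2026.

\bibitem[Manski(1990)]{manski1990}
C. F. Manski. Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80:319--323, 1990.

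\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26:1443--1471, 2002.

\bibitem[Rosenbaum(1987)]{rosenbaum1987}
P. R. Rosenbaum. Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika}, 74:13--26, 1987.

\bibitem[Sen(1976)]{sen1976}
P. K. Sen. A note on invariance principles for induced order statistics. \emph{Annals of Probability}, 4:474--479, 1976.

\bibitem[Slepian(1962)]{slepian1962}
D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41:463--501, 1962.

\bibitem[Stute(1997)]{stute1997}
W. Stute. Nonparametric model checks for regression. \emph{Annals of Statistics}, 25:613--641, 1997.

\bibitem[van der Vaart and Wellner(1996)]{vdvw1996}
A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

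\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
Let $w=\Pb(S=0\mid\Xb)$, so that $0\le w\le1$ and $\E w=\epsilon$. By consistency and \eqref{eq:model}, the mean of $Y^a$ given $(\Xb,S)$ is $\mu_a+(1-S)\pi_{1-a}(\lambda_a-\mu_a)$. Hence
\[
\psi=\theta+\E(w\beta),\qquad \beta=\pi_0(\lambda_1-\mu_1)-\pi_1(\lambda_0-\mu_0),
\]
and \eqref{eq:delta} gives $g-\rho\le\beta\le g$. For every $q$,
\[
-\E(q-g)_+\le\E\{w(g-q)\}=\E(wg)-\epsilon q\le\E(g-q)_+ .
\]
Taking $q=q_\epsilon$ on the left and $q=q_{1-\epsilon}$ on the right proves both bounds.

To attain the upper bound, let $w=1$ on $\{g>q_{1-\epsilon}\}$ and $w=0$ on $\{g<q_{1-\epsilon}\}$. On ties, give $w$ a constant value that makes $\E w=\epsilon$. Draw $\Ob\sim\Pb$ and, given $\Ob$, set $S=0$ with probability $w$. Put $Y^A=Y$, and draw $Y^{1-A}$ independently from the observed outcome law at covariates $\Xb$ and treatment $1-A$. If $S=0$, then with probability $\delta$ replace this draw by $y_{\max}$ when $A=0$ and by $y_{\min}$ when $A=1$. This law satisfies \eqref{eq:model}--\eqref{eq:delta} with $\beta=g$, so $\psi=\psi_u(\epsilon)$. For the lower bound, put $w$ on the lower tail and exchange $y_{\min}$ and $y_{\max}$, so that $\beta=g-\rho$.

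If there is no atom at the quantiles, both tails have probability exactly $\epsilon$, which gives the second pair of formulas. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use two standard facts. Probabilities of nonmeasurable events are outer probabilities.
\begin{enumerate}
\item[(i)] For a martingale $S_1,\dots,S_N$ and $p>1$, $\E\max_j|S_j|^p\le\{p/(p-1)\}^p\,\E|S_N|^p$ \citep{doob1953}.
\item[(ii)] Let $Z_n$ be processes on $[0,1]$ with bounded paths and convergent finite-dimensional distributions. Suppose that, for every $\gamma>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Pb\Big\{\sup_{|t-t'|\le1/m}|Z_n(t)-Z_n(t')|>\gamma\Big\}=0.
\]
Then $Z_n$ converges weakly in $\ell^\infty([0,1])$ to a tight limit \citep[Theorems 1.5.4 and 1.5.7]{vdvw1996}.
\end{enumerate}

\subsection{A Maximal Inequality}
\begin{lemma}\label{lem:doob}
Let $(\Xb_i,\xi_i)$, $i\le N$, be iid with $\E(\xi\mid\Xb)=0$. For any measurable real function $h$, the variable
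\[
M_N(\xi,h)=\sup_{t\in\R}\Big|N^{-1/2}\sum_{i=1}^N\xi_i\one\{h(\Xb_i)\le t\}\Big|
\]
satisfies $\E M_N^2\le4\E\xi^2$ and $\E M_N^4\le12(\E\xi^2)^2+4\E\xi^4/N$.
\end{lemma}
\begin{proof}
Condition on $\Xb_1,\dots,\Xb_N$ and sort the units by $h$. The $\xi_i$ are conditionally independent and centered, so their partial sums form a martingale. Every nonempty sum in the supremum is one of these partial sums. By (i), $\E M_N^p\le4\E|N^{-1/2}\sum_i\xi_i|^p$ for $p=2,4$. The full sum does not depend on the ordering, and expanding its powers gives the result.
\end{proof}

We record two consequences. The first is the classical bound on the Kolmogorov statistic $\kappa_N=\sup_t|N^{-1/2}\sum_i[\one\{g_i\le t\}-G(t)]|$. With an independent copy $g_i'$ of the sample and independent fair signs $\xi_i$, Jensen's inequality and symmetry give
\begin{equation}\label{eq:ks}
\E\kappa_N\le\E\sup_t\Big|N^{-1/2}\sum_i\xi_i[\one\{g_i\le t\}-\one\{g_i'\le t\}]\Big|\le2\E M_N(\xi,g)\le4 .
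\end{equation}

The second concerns the residual $r=\tau-g$, which is bounded and has $\E(r\mid\Xb)=0$. For an integer $m\ge1$, define the windows $I_j=[(j-1)/m,(j+1)/m]$, $j=0,\dots,m$. Any interval of length at most $1/m$ with midpoint in $[0,1]$ lies in a window. Put
\[
p_j=\Pb(g\in I_j),\qquad \omega_{m,N}(h)=\max_jM_N(r\one\{g\in I_j\},h).
\]
Since $G$ is continuous, and hence uniformly continuous, $\sum_jp_j=2$ and $\max_jp_j\to0$ as $m\to\infty$. Summing Lemma \ref{lem:doob} over the windows gives, for every $h$,
\begin{equation}\label{eq:window}
\E\,\omega_{m,N}(h)^4\lesssim\sum_j(p_j^2+p_j/N)\lesssim\max_jp_j+1/N .
\end{equation}

\subsection{The Remainder}
Fix a fold and write $\PN$ for its empirical measure. Abbreviate $q=q_{1-\epsilon}$, $\wh q=\wh q_{1-\epsilon}$, $s=\one\{g\le q\}$, $\wh s=\one\{\wh g\le\wh q\}$ and $d=\wh\tau-\tau$. By the definitions of $\phi_\epsilon$ and $D_\epsilon$,
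\[
\PN\varphi_u(\wh\etab,\wh q)-\psi_u(\epsilon)=\PN\phi_\epsilon+\PN D_\epsilon+q[\PN\one\{\wh g>\wh q\}-\epsilon].
\]
The last term is negligible by \eqref{eq:quantile}. So \eqref{eq:linear} follows, on averaging over the folds, once we show that $\sup_\epsilon|\sqrt N\,\PN D_\epsilon|=o_\Pb(1)$. By the cancellation \eqref{eq:cancel},
\begin{equation}\label{eq:split}
-D_\epsilon=(\wh s-s)(g-q)+(\wh s-s)r+\wh s d .
\end{equation}
If $\wh s\ne s$, then zero lies between $g-q$ and $\wh g-\wh q$, which differ by at most $\Delta$. Thus, almost surely and for all $\epsilon\in\Ec$,
\begin{equation}\label{eq:flip}
|\wh s-s|\le\one\{|g-q|\le\Delta\}.
\end{equation}
We take the three terms of \eqref{eq:split} in turn.

\emph{First term.} The empirical and true probabilities that $g$ lies in an interval differ by at most $2\kappa_N/\sqrt N$. By \eqref{eq:flip} and the margin condition,
\[
|\sqrt N\,\PN(\wh s-s)(g-q)|\le\sqrt N\,\Delta\,\PN\one\{|g-q|\le\Delta\}\le C\sqrt N\Delta^{1+\alpha}+2\Delta\kappa_N .
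\]
The right side is free of $\epsilon$, and is $o_\Pb(1)$ by condition 4 and \eqref{eq:ks}.

\emph{Second term.} Fix $m$. With probability tending to one, $\Delta\le1/(2m)$. Then each interval $[q-\Delta,q+\Delta]$ lies in some window $I_j$, and \eqref{eq:flip} gives
\[
(\wh s-s)r=r\one\{g\in I_j\}\one\{\wh g\le\wh q\}-r\one\{g\in I_j\}\one\{g\le q\}.
\]
On this event, therefore,
\[
\sup_\epsilon|\sqrt N\,\PN(\wh s-s)r|\le\omega_{m,N}(\wh g)+\omega_{m,N}(g).
\]
Given the training data, $\wh g$ is a fixed function, so \eqref{eq:window} applies to both summands. Markov's inequality, with $n\to\infty$ and then $m\to\infty$, shows that the left side is $o_\Pb(1)$.

\emph{Third term.} Holding the training data fixed, the definition of $\tau$ gives
\[
b\equiv\E(d\mid\Xb)=(\pi_1-\wh\pi_1)\Big(\frac{\wh\mu_1-\mu_1}{\wh\pi_1}+\frac{\wh\mu_0-\mu_0}{\wh\pi_0}\Big).
\]
By Cauchy--Schwarz and conditions 1 and 5, $\int|b|\,d\Pb=o_\Pb(n^{-1/2})$. Markov's inequality, given the training data, then yields $\sqrt N\,\PN|b|=o_\Pb(1)$. Also, by \eqref{eq:split}, \eqref{eq:flip}, the margin condition and conditions 3 and 4,
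\begin{equation}\label{eq:small}
\sup_\epsilon\|\wh sd\|\lesssim\sup_\epsilon\|D_\epsilon\|+\Delta^{\alpha/2}=o_\Pb(1).
\end{equation}
Fix $\gamma>0$ and let $T=\{t\in\R:\|d\one\{\wh g\le t\}\|\le\gamma\}$. This is a left half-line, possibly empty or all of $\R$, determined by the training data. By monotone convergence, $\|d\one\{\wh g\in T\}\|\le\gamma$. Hence $\xi=(d-b)\one\{\wh g\in T\}$ has $\E(\xi\mid\Xb)=0$ and $\|\xi\|\le\gamma$. By \eqref{eq:small}, with probability tending to one $T$ contains $\wh q_{1-\epsilon}$ for every $\epsilon\in\Ec$. On that event $\wh sd=\wh sb+\wh s\xi$, so
\[
\sup_\epsilon|\sqrt N\,\PN\wh sd|\le\sqrt N\,\PN|b|+M_N(\xi,\wh g).
\]
Lemma \ref{lem:doob}, given the training data, shows that $\E M_N(\xi,\wh g)^2\le4\gamma^2$. As $\gamma$ is arbitrary, the left side is $o_\Pb(1)$. This proves \eqref{eq:linear}.

\subsection{The Gaussian Limit}
We index the leading term by the threshold. For $t\in[0,1]$, let
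\begin{equation}\label{eq:ft}
f_t=W-\one\{g\le t\}(\tau-t)=W-r\one\{g\le t\}+\int_0^t\one\{g\le u\}\,du,
\end{equation}
and let $Z_n(t)=\sqrt n(\Pn-\Pb)f_t$. By \eqref{eq:cancel}, the centered variable $\phi_\epsilon$ differs from $f_{q_{1-\epsilon}}$ by a constant, so $\sqrt n\,\Pn\phi_\epsilon=Z_n(q_{1-\epsilon})$.

The finite-dimensional distributions of $Z_n$ converge by the central limit theorem. Two points of $[0,1]$ within $1/m$ of each other share a window, so \eqref{eq:ft} gives
\[
\sup_{|t-t'|\le1/m}|Z_n(t)-Z_n(t')|\le2\omega_{m,n}(g)+\kappa_n/m ,
\]
where $\omega_{m,n}$ and $\kappa_n$ are computed on the full sample. By \eqref{eq:ks} and \eqref{eq:window}, criterion (ii) applies. Thus $Z_n$ converges weakly to a centered Gaussian process with covariance $\mathrm{cov}(f_t,f_{t'})$.

The linear map taking $z$ to the function $\epsilon\mapsto z(q_{1-\epsilon})/\sigma_u(\epsilon)$ is bounded from $\ell^\infty([0,1])$ to $\ell^\infty(\Ec)$. By continuous mapping, $\sqrt n\,\Pn\phi_\epsilon/\sigma_u(\epsilon)\indist\Gb(\epsilon)$ in $\ell^\infty(\Ec)$. The expansion \eqref{eq:linear}, condition 2 and Slutsky's lemma finish the proof. \qed

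\section{The Lower Bound on the Variance}\label{app:variance}
This appendix is not used in the proof. It confirms that requiring $\inf_\Ec\sigma_u>0$ excludes only cases in which the asserted limit cannot exist. If $\sigma_u$ vanishes somewhere on $\Ec$, the covariance of $\Gb$ is undefined. The remaining case is the following.

\begin{lemma}
Let Assumptions \ref{as:pos} and \ref{as:margin} hold. If $\sigma_u>0$ on $\Ec$ but $\inf_\Ec\sigma_u=0$, then $\nu$ is almost surely constant and $\Gb$ is almost surely unbounded.
\end{lemma}
\begin{proof}
Choose $\epsilon_j$ with $\sigma_u(\epsilon_j)\to0$ and $t_j=q_{1-\epsilon_j}\to t$. As $g$ has no atoms, $f_{t_j}\to f_t$ boundedly and almost surely, so $f_t$ equals a constant $v$. On $\{g>t\}$ we have $W=f_t=v$, which forces $\mu_1=1-\mu_0=v$ and hence $g=1-v$. That event must therefore be null. It follows that $\epsilon_j\to0$ and that $\nu=f_t-t$ is constant.

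Now $\phi_{\epsilon_j}=V_j-\E V_j$, where $V_j=\one\{g>t_j\}(\tau-t_j)$. Cauchy--Schwarz gives $\E|V_j|\le\epsilon_j^{1/2}\|V_j\|$, and so $\sigma_u^2(\epsilon_j)\ge(1-\epsilon_j)\|V_j\|^2$. Hence $\E|\phi_{\epsilon_j}|/\sigma_u(\epsilon_j)\to0$. Each $\phi_{\epsilon_i}$ is bounded, so the correlation of $\Gb(\epsilon_i)$ and $\Gb(\epsilon_j)$ tends to zero as $j\to\infty$. Pass to a subsequence along which all pairwise correlations are at most $1/2$.

The maximum of jointly Gaussian standard normal variables is stochastically nonincreasing in their correlations \citep{slepian1962}. Thus $\sup_j\Gb(\epsilon_j)$ stochastically dominates $\sup_{j\ge1}(\zeta_0+\zeta_j)/\sqrt2$, where the $\zeta_j$ are independent standard normal variables. The latter supremum is almost surely infinite.
\end{proof}

\end{document}
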